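# Every Curve Is a Test Error Curve of Random Fourier Features: Beyond Double Descent, Optimal Tuning, and the Singularity That Remains

Claude

*Autonomous unpublished manuscript*

## Abstract

This article determines which shapes the test error of random Fourier feature (RFF) regression can take when the sample size $n$, the data dimension $p$ and the number of frequencies $N$ grow proportionally. Liao, Couillet and Mahoney computed this error and found a double descent curve with a singularity at $2N=n$. We show that, away from the singularity, their assumptions put no restriction on its shape. Every nonnegative continuous function of $N/n$ and of the rescaled ridge penalty is, on compact sets and to any accuracy, the test error on a Gaussian mixture with labels $\pm1$ and no distribution shift. Even when both the penalty and the kernel bandwidth are tuned optimally, every continuous curve with values in $[0,1]$ occurs. The singularity itself persists, with exact order $\lambda^{-1/2}$. We also show that the training error can increase with $N$ by an arbitrarily large factor.

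## 1 Introduction

A basic question about a learning system is how its test error changes as the model grows. For random feature models there is by now a standard answer. With little regularization, the error rises to a peak at the interpolation threshold and then falls again [3, 4]. With optimal regularization, the peak disappears and additional features can only help [6, 7].

This article examines that answer for random Fourier features [2]. A point $x\in\mathbb R^p$ is mapped to the $2N$ features $\cos(Wx),\sin(Wx)$, where $W\in\mathbb R^{N\times p}$ is standard Gaussian. Liao, Couillet and Mahoney [1] obtained the training and test errors of ridge regression on these features for $n,p,N$ large and comparable, under weak assumptions on the data. Their formulas involve the even and odd parts $K_{\cos},K_{\sin}$ of the Gaussian kernel, each with its own correction $\delta_{\cos},\delta_{\sin}$.

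On image data they observed that the error decreases for $2N>n$, that a good penalty makes the whole curve monotone, and that the best model is highly over-parameterized [1, Sections 3.2 and 4.3]. One may hope to turn these observations into theorems under the same assumptions. We show that this is impossible, for these and for any other restrictions on the shape of the curve that survive uniform approximation.

### 1.1 Warm-up: One Correction versus Two

For Gaussian random features, the average predictor is close to kernel ridge regression with an effective penalty $\kappa$ [5]. The ratio $c=N/n$ and the penalty $\lambda$ are compressed into this single number. A wider model can therefore reproduce the average predictor of a narrower one by adjusting $\lambda$.

For RFFs, the corresponding predictor uses the kernel $tK_{\cos}+K_{\sin}$, where $t=(1+\delta_{\sin})/(1+\delta_{\cos})$. Suppose for illustration that $K_{\cos}=\frac\theta2I$ and $K_{\sin}=\theta I$, and put
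$$\ell=\lambda/\theta,\qquad \rho=\kappa/\theta,\qquad \phi=\phi(t,\rho)=1+t/2+\rho .$$
The fixed-point equations of [1], recalled in (4) below, then say that for some $\alpha\ge0$,
$$c=\alpha t+\frac{t}{2\phi}=\alpha+\frac1\phi,\qquad \ell=\alpha\rho. \tag{1}$$
Subtracting gives $\alpha(t-1)=(1-t/2)/\phi$. Hence $1<t\le2$ and
$$(c,\ell)=\Psi(t,\rho):=\frac{\big(t,\ \rho(2-t)\big)}{2(t-1)\phi}. \tag{2}$$
So the pair $(t,\kappa)$ determines both $c$ and $\lambda$, and no choice of penalty lets one width imitate another. We build data on which (1) holds approximately and the test error is a prescribed function of $(t,\rho)$.

### 1.2 Our Main Contributions

1. We prove that every nonnegative continuous function of $(c,\ell)$ is approximated by the RFF test error on some Gaussian mixture, uniformly on any compact set that avoids $(1/2,0)$ (Theorem 1).
2. We deduce that the error curve is arbitrary after optimal tuning of the penalty and the bandwidth, and also in the ridgeless limit on both sides of the interpolation threshold (Corollary 1).
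3. We show that the excluded point is singular for all nondegenerate data, with exact order $\lambda^{-1/2}$ (Theorem 2). This corrects the exponent in [1, Lemma 5].
4. We give a counterexample to the monotonicity of the training error in $N$ stated in [1, Remark 5] (Theorem 3).

### 1.3 Related Work

**Designed generalization curves.** The closest earlier result is due to Chen, Min, Belkin and Karbasi [9]. For unregularized linear regression they realize any pattern of ascents and descents in the over-parameterized regime, by choosing a separate law for each new feature. Here the frequencies are i.i.d. Gaussian and only the data are chosen. We prescribe the values of the error, in both regimes and jointly in the penalty, and the result survives optimal tuning.

**Multiple descent.** Meng, Yao and Cao [10] obtain additional descents by combining activation functions of different scales, with more descents coming from more activations. We also use a separation of scales, but keep the two activations fixed. Moisescu-Pareja and Dohmatob [11] study multiple descent caused by heterogeneous data in linear random feature models. Holzmüller [13] proves that label noise produces a peak at the interpolation threshold for a broad class of feature maps.

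**Optimal regularization.** Nakkiran et al. [6] prove monotonicity of the tuned risk in isotropic models. Simon et al. [7] prove monotonicity in the number of features for every task, for a risk estimate derived under a Gaussian universality ansatz; see also [8]. Corollary 1 shows that nothing of this conclusion remains for sine–cosine features. Rare or heteroscedastic observations were used earlier to break monotonicity in the sample size [6, 12].

**Kernel random matrices.** We linearize the kernels following El Karoui [14]; see [17] for Gaussian mixtures. The observation that kernel curvature and high-dimensional noise act as implicit ridge penalties appears in [15, 16].

### 1.4 Organization of the Paper

We write $\|\cdot\|$ for the Euclidean or operator norm, and "w.h.p." for "with probability tending to one as $n\to\infty$". Section 2 states the main results and Section 3 describes the construction. Section 4 treats the training error and the scope of the examples, and Section 5 concludes. Proofs are in the appendix.

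## 2 Main Technical Results

Let $(X,y)$ and $(\hat X,\hat y)$ be training and test sets of $n$ points each. For an inverse bandwidth $\tau>0$, put $\Sigma_X^{\mathsf T}=[\cos(\tau WX)^{\mathsf T},\ \sin(\tau WX)^{\mathsf T}]$. Let $\beta$ minimize $\frac1n\|y-\Sigma_X^{\mathsf T}\beta\|^2+\lambda\|\beta\|^2$, and set
$$E_{\rm train}=\tfrac1n\|y-\Sigma_X^{\mathsf T}\beta\|^2,\qquad E_{\rm test}=\tfrac1n\|\hat y-\Sigma_{\hat X}^{\mathsf T}\beta\|^2 .$$
This is the model of [1] applied to the data $\tau X$. Our examples have the following form.

**Assumption 1 (Gaussian mixture).** Fix an integer $J$, a number $\gamma\in(0,1)$, and groups $k=0,\dots,q-1$. Group $k$ has a mass $\pi_k>0$, a mean $m_k\in\mathbb R^J$ and noise levels $u_k\ge0$, $v_k>0$, with $\sum_k\pi_k=1$. None of these depends on $n$. The training set contains $n_k=\pi_kn+O(1)$ points of group $k$, each of the form
$$x=\big(y\,m_k/\sqrt n,\ \sqrt{u_k}\,z,\ \sqrt{v_k}\,z'\big).$$
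Here the label $y$ is a uniform sign, $z\sim\mathcal N(0,I_{p_1}/p_1)$ and $z'\sim\mathcal N(0,I_{p_2}/p_2)$, with $p_1=\lceil\gamma n\rceil$ and $p_2=\lceil n/\gamma\rceil$. All these variables are independent. The test set is an independent copy of the training set.

For fixed $c,\lambda,\tau>0$ and $N=\lceil cn\rceil$, define the upper and lower limits in probability
$$E^+(c,\lambda,\tau)=\inf\{e: E_{\rm test}\le e\text{ w.h.p.}\},\qquad E^-(c,\lambda,\tau)=\sup\{e: E_{\rm test}\ge e\text{ w.h.p.}\}.$$

### 2.1 Asymptotic Test Performance

We recall the result of [1] in a convenient normalization. The two kernels are
$$K_{\cos}(x,x')=e^{-\tau^2(\|x\|^2+\|x'\|^2)/2}\cosh(\tau^2x^{\mathsf T}x'),\qquad K_{\sin}(x,x')=e^{-\tau^2(\|x\|^2+\|x'\|^2)/2}\sinh(\tau^2x^{\mathsf T}x').$$
For any kernel, $K$ denotes its train–train matrix, $\hat K$ its test–train matrix, and $\mathbb K$ its matrix on all $2n$ points, training points first. Given $t>0$ and $\kappa\ge0$, put $K_1=tK_{\cos}$ and $K_2=K_{\sin}$, and for $i,j\in\{1,2\}$ define
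$$R=(K_1+K_2+\kappa I)^{-1},\qquad S=(\hat K_1+\hat K_2)R,\qquad d_j=\tfrac1n\operatorname{tr}K_jR,$$
$$\Gamma_{ij}=\tfrac1n\operatorname{tr}RK_iRK_j,\qquad \psi_j=\tfrac1n\operatorname{tr}\big([-S,I]\,\mathbb K_j\,[-S,I]^{\mathsf T}\big),\qquad h_j=\tfrac1n y^{\mathsf T}RK_jRy. \tag{3}$$

Let $c_n=N/n$. The pair $(\delta_{\cos},\delta_{\sin})$ of [1, Theorem 1] is the unique positive solution of
$$\delta_\sigma=\tfrac1n\operatorname{tr}K_\sigma\bar Q,\qquad \bar Q=\Big(\tfrac{c_nK_{\cos}}{1+\delta_{\cos}}+\tfrac{c_nK_{\sin}}{1+\delta_{\sin}}+\lambda I\Big)^{-1}.$$
Take $\alpha=c_n/(1+\delta_{\sin})$, $t=(1+\delta_{\sin})/(1+\delta_{\cos})$ and $\kappa=\lambda/\alpha$. Then $R=\alpha\bar Q$, and the equations become
$$c_n=\alpha t+d_1=\alpha+d_2,\qquad \lambda=\alpha\kappa. \tag{4}$$

**Fact 1 ([1, Theorems 2 and 3]).** *Fix $\lambda>0$. Suppose that $p/n$ and $N/n$ stay in a compact subset of $(0,\infty)$, and that $\|X\|,\|\hat X\|,\|y\|_\infty,\|\hat y\|_\infty$ are bounded. Suppose also that the points are drawn independently from a fixed number of laws under which $1$-Lipschitz functions have uniformly sub-Gaussian fluctuations, and that $\|\mathbb E[\Sigma_X-\Sigma_{\hat X}]\|=O(\sqrt n)$. Then $E_{\rm test}-\bar E_{\rm test}\to0$ almost surely, where*
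$$\bar E_{\rm test}=\tfrac1n\|\hat y-Sy\|^2+V,\qquad V=\psi^{\mathsf T}(c_nI_2-\Gamma)^{-1}h. \tag{5}$$
*The same formula with $(\hat X,\hat y)=(X,y)$ gives an equivalent $\bar E_{\rm train}$ of $E_{\rm train}$. This needs only the conditions on dimensions and norms.*

To compare (5) with the expression in [1], put $D_t=\operatorname{diag}(t,1)$. In the notation used there,
$$\tfrac Nn\hat\Phi\bar Q=S,\qquad (\Theta_{\cos},\Theta_{\sin})^{\mathsf T}=D_t^{-1}\psi/c_n,\qquad \Omega^{-1}=D_t^{-1}(I_2-\Gamma/c_n)D_t.$$

The hypotheses of Fact 1 hold under Assumption 1. The norms are almost surely bounded, each point is a Gaussian vector plus an independent bounded vector, and $X,\hat X$ have the same law.

**Remark 1.** The matrix $\Gamma$ is positive semidefinite, has nonnegative entries, and has row sums $d_j-\frac\kappa n\operatorname{tr}RK_jR<c_n$. Hence $(c_nI_2-\Gamma)^{-1}$ has nonnegative entries. Since $\psi_j,h_j\ge0$, we have $V\ge0$.

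### 2.2 Every Error Surface Occurs

Let $\mathcal D=(0,\infty)\times[0,\infty)$.

**Theorem 1 (Arbitrary test error surfaces).** *Let $F:\mathcal D\to[0,\infty)$ be continuous and equal to $1$ outside a compact subset of $\mathcal D$. Let $\mathcal K\subset\mathcal D\setminus\{(1/2,0)\}$ be compact, and let $\varepsilon>0$. There exist a mixture as in Assumption 1 and a number $\theta>0$ such that, for all $c,\ell,\tau>0$:*

*(i) if $(c,\ell)\in\mathcal K$, then $|E^\pm(c,\theta\ell,1)-F(c,\ell)|\le\varepsilon$;*

*(ii) $E^-(c,\theta\ell,\tau)\ge\min\{F(c,\ell),1\}-\varepsilon$.*

*Proof.* See Appendix A.

Every nonnegative continuous function on $\mathcal K$ extends to such an $F$. The number $\theta$ sets the unit in which the penalty is measured. Part (ii) says that no other bandwidth improves on the prescribed value, except by falling back to $1$, the error of the zero predictor.

**Corollary 1 (Arbitrary tuned and ridgeless curves).** *Let $\mathcal C\subset(0,\infty)$ be compact, let $g:\mathcal C\to[0,\infty)$ be continuous, and let $\varepsilon>0$.*

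*(a) If $g\le1$, there is a mixture such that*
$$\Big|\inf_{\lambda>0,\ \tau>0}E^\pm(c,\lambda,\tau)-g(c)\Big|\le\varepsilon\qquad\text{for all }c\in\mathcal C.$$
*The same bound holds if $\tau=1$ is fixed and only $\lambda$ is tuned.*

*(b) If $1/2\notin\mathcal C$, there are a mixture and $\theta>0$ such that $|E^\pm(c,\lambda,1)-g(c)|\le\varepsilon$ for all $c\in\mathcal C$ and all $0<\lambda\le\theta$.*

*Proof.* Extend $g$ continuously to $(0,\infty)$ so that it is nonnegative and equals $1$ outside a compact set. In case (a), keep $g\le1$. For (a), apply Theorem 1 with $F=1+(g(c)-1)(1-|\ell-1|)_+$ and $\mathcal K=\mathcal C\times\{1\}$. For (b), take $F=1+(g(c)-1)\min\{1,(2-\ell)_+\}$ and $\mathcal K=\mathcal C\times[0,1]$. ∎

**Remark 2.** For example, as frequencies are added, the optimally tuned error can alternate between values below $0.01$ and above $0.99$ any prescribed number of times. The alternations can be placed anywhere, including far inside the over-parameterized regime.

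### 2.3 The Singularity at $2N=n$

The point excluded from Theorem 1 is singular whenever the two kernel matrices are nondegenerate.

**Theorem 2 (Exact order of the peak).** *Let $2N=n$ and $0<\lambda\le1$. Suppose that, for some $\nu>0$,*
$$\mathbb K_{\cos}\succeq\nu I,\qquad \mathbb K_{\sin}\succeq\nu I,\qquad \|y\|^2\le n,\qquad y^{\mathsf T}(K_{\cos}+K_{\sin})^{-1}y\ge\nu n.$$
*Then $V\asymp\lambda^{-1/2}$ and $\det\Omega^{-1}\asymp\lambda^{1/2}$, with constants depending only on $\nu$. In particular, for each mixture constructed in Theorem 1 and each $\tau$, we have $E_{\rm test}\asymp\lambda^{-1/2}$ w.h.p. along $n=2N$, with constants independent of $\lambda$.*

*Proof.* See Appendix B.

**Remark 3.** The exponent $1/2$ is the one familiar from the hard edge of the Marčenko–Pastur law. Lemma 5 of [1] states that $\det\Omega^{-1}$ is of order $\lambda$. The divergence asserted in [1] is thus correct, but it is slower than stated.

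## 3 The Construction

### 3.1 Reduction to a Finite Regression

For a mixture and parameters $(t,\kappa,\tau)$, put $r_k=\tau^2(u_k+v_k)$ and
$$A_k=e^{-r_k}(\cosh r_k-1),\qquad B_k=e^{-r_k}(\sinh r_k-\tau^2u_k),$$
$$\Lambda_k=tA_k+B_k+\kappa,\qquad \mu_k=\tau e^{-r_k/2}m_k.$$
Since $\sinh r\ge r$, we have
$$B_k\ge e^{-r_k}\tau^2v_k,\qquad \|\mu_k\|^2/\Lambda_k\le\|m_k\|^2/v_k. \tag{6}$$
Consider the weighted ridge regression
$$\mathcal H=\min_{\omega\in\mathbb R^J}\Big\{\|\omega\|^2+\sum_k\frac{\pi_k(1-\mu_k^{\mathsf T}\omega)^2}{\Lambda_k}\Big\}, \tag{7}$$
with minimizer $\omega^\star$. Define
$$\mathcal B=\sum_k\pi_k(1-\mu_k^{\mathsf T}\omega^\star)^2,\qquad \bar\Lambda=\sum_k\pi_k\Lambda_k,\qquad g_1=\frac{tA_0}{\Lambda_0},\qquad g_2=\frac{B_0}{\Lambda_0}.$$

**Proposition 1.** *There are $C,\gamma_0>0$, depending only on the groups, with the following property. For $\gamma\le\gamma_0$ and each fixed $\tau>0$, w.h.p. and simultaneously for all $t>0$ and $\kappa\ge0$:*

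*(a) $|d_j-g_j|$ and $|\Gamma_{jj}-g_j^2|$ are at most $2(1-\pi_0)+C\sqrt\gamma$, for $j=1,2$;*

*(b) $\big|\frac1n\|\hat y-Sy\|^2-\mathcal B\big|\le C\sqrt\gamma$, and $\mathcal B\le C$;*

*(c) $\psi_1+\psi_2\le2\bar\Lambda$, and $\frac12\mathcal H\le\frac1ny^{\mathsf T}Ry\le2\mathcal H$.*

*Proof.* See Appendix C.

Training weights group $k$ by $\pi_k/\Lambda_k$, while testing weights it by $\pi_k$. A comparatively noisy group can therefore dominate the test error while hardly affecting the fit.

### 3.2 The Groups

Let $\theta$ be small. Group $0$, the *bulk*, carries almost all the mass. The other groups are arranged in *modules*. The bulk and the different modules use disjoint sets of coordinate vectors $e_j$ of $\mathbb R^J$, so (7) splits into independent problems.

A module is specified by finitely many triples $(a_j,s_j,b_j)$, with $a_j,s_j>0$ and $b_j\in\mathbb R$, and by a number $v_*\ge\sqrt\theta$. It has one *source* group for each triple, and one *reader* group.

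| Group | Mass | $u$ | $v$ | Mean |
|---|---|---|---|---|
| bulk | the remainder $\pi_0$ | $\sqrt\theta$ | $\theta$ | $\sqrt{\theta s_0/\pi_0}\,e_0$ |
| source $j$ | $\theta^{1/4}$ | $\sqrt{2a_j\theta}$ | $\theta$ | $\theta^{3/8}\sqrt{s_j}\,e_j$ |
| reader | $\theta^2$ | $0$ | $v_*$ | $\theta^{-5/8}\sum_jb_js_j^{-1/2}e_j$ |

At $\tau=1$ the bulk has $A_0\sim\theta/2$ and $B_0\sim\theta$, as in the warm-up. The coefficient fitted on source $j$ is approximately proportional to $1/(s_j+1+a_jt+\rho)$. The reader forms a linear combination of these coefficients. When $v_*=\sqrt\theta$, it adds approximately $f(t,\rho)^2$ to the test error, where
$$f(t,\rho)=\sum_j\frac{b_j}{s_j+1+a_jt+\rho}. \tag{8}$$
Such functions are dense (Lemma 2), so one module can produce the prescribed surface. Two further modules make the error large when $\tau$ is too small or too large.

## 4 Additional Discussion and Results

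### 4.1 The Training Error Is Not Monotone

Remark 5 of [1] states, without proof, that $\bar E_{\rm train}$ decreases in $N$ at fixed $\lambda$. The penalized training objective does decrease when features are added, but its data-fitting term need not.

**Theorem 3.** *For every $M>0$ there are $\lambda>0$, $c\in(1/2,1)$, and data sets of $n$ orthogonal vectors of norm at most $1$ in $\mathbb R^n$, with labels in $\{-1,0,1\}$, having the following property. For large $n$, the value of $\bar E_{\rm train}$ at $N=\lceil cn\rceil$ is more than $M$ times its value at $N=\lceil n/2\rceil$. Almost surely, the same holds for $E_{\rm train}$.*

*Proof.* See Appendix D.

### 4.2 Scope of the Examples

The mixtures of Theorem 1 are worst-case examples. They contain groups on very different scales, and the prescribed part of the error comes from large predictions on a rare group. We make no claim about misclassification rates or about typical data sets. As in [1], $n\to\infty$ is taken first, and the hyperparameters are tuned on the limiting error. All our estimates are proved for the expression (5); Fact 1 is used only to transfer them to the actual errors.

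## 5 Conclusion

The two corrections $\delta_{\cos}$ and $\delta_{\sin}$ found in [1] let the average RFF predictor depend on the width and the penalty separately. This is enough to produce every continuous test error surface, and every optimally tuned curve with values in $[0,1]$, on Gaussian mixtures covered by that theory. For nondegenerate data, what remains of double descent is the singularity of order $\lambda^{-1/2}$ at $2N=n$. A theorem guaranteeing a second descent, or a benefit from over-parameterization, needs further assumptions on the data.

## References

[1] Z. Liao, R. Couillet, M. W. Mahoney. A random matrix analysis of random Fourier features: beyond the Gaussian kernel, a precise phase transition, and the corresponding double descent. NeurIPS, 2020. Numbering follows arXiv:2006.05013.

[2] A. Rahimi, B. Recht. Random features for large-scale kernel machines. NIPS, 2007.

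[3] M. Belkin, D. Hsu, S. Ma, S. Mandal. Reconciling modern machine-learning practice and the classical bias–variance trade-off. PNAS, 2019.

[4] S. Mei, A. Montanari. The generalization error of random features regression: precise asymptotics and the double descent curve. Comm. Pure Appl. Math., 2022.

[5] A. Jacot, B. Şimşek, F. Spadaro, C. Hongler, F. Gabriel. Implicit regularization of random feature models. ICML, 2020.

[6] P. Nakkiran, P. Venkat, S. Kakade, T. Ma. Optimal regularization can mitigate double descent. ICLR, 2021.

[7] J. B. Simon, D. Karkada, N. Ghosh, M. Belkin. More is better in modern machine learning: when infinite overparameterization is optimal and overfitting is obligatory. ICLR, 2024. arXiv:2311.14646.

[8] B. S. Ruben, W. L. Tong, H. T. Chaudhry, C. Pehlevan. No free lunch from random feature ensembles: scaling laws and near-optimality conditions. arXiv:2412.05418.

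[9] L. Chen, Y. Min, M. Belkin, A. Karbasi. Multiple descent: design your own generalization curve. NeurIPS, 2021. arXiv:2008.01036.

[10] X. Meng, J. Yao, Y. Cao. Multiple descent in the multiple random feature model. JMLR, 2024.

[11] M.-A. Moisescu-Pareja, E. Dohmatob. New multiple descent phenomena induced by heterogeneous data. arXiv:2610.38002.

[12] M. Loog, T. Viering, A. Mey. Minimizers of the empirical risk and risk monotonicity. NeurIPS, 2019.

[13] D. Holzmüller. On the universality of the double descent peak in ridgeless regression. ICLR, 2021. arXiv:2010.01851.

[14] N. El Karoui. The spectrum of kernel random matrices. Ann. Statist., 2010.

[15] T. Liang, A. Rakhlin. Just interpolate: kernel "ridgeless" regression can generalize. Ann. Statist., 2020.

[16] D. Kobak, J. Lomond, B. Sanchez. The optimal ridge penalty for real-world high-dimensional data can be zero or negative due to the implicit ridge regularization. JMLR, 2020.

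[17] Z. Liao, R. Couillet. On the spectrum of random features maps of high dimensional data. ICML, 2018. arXiv:1805.11916.

[18] K. R. Davidson, S. J. Szarek. Local operator theory, random matrices and Banach spaces. Handbook of the Geometry of Banach Spaces, Vol. I, 2001.

## A Proof of Theorem 1

Let $\varepsilon<1$. We prove the theorem with $10\varepsilon$ in place of $\varepsilon$, using Lemmas 1 and 2 of Appendix E. Throughout, $\lambda=\theta\ell$, $\rho=\kappa/\theta$ and $\phi=1+t/2+\rho$.

**Step 1: choice of constants.** Take $G$ and $\zeta_0$ from Lemma 1. Choose $s_0\ge16/(\varepsilon\zeta_0^2)$ so large that
$$G_0(t,\rho):=\Big(\frac{\phi}{s_0+\phi}\Big)^2\le\varepsilon\quad\text{wherever }G\ne1.$$
Choose $L\ge2/\zeta_0$ with $(L/(s_0+L))^2\ge1-\varepsilon$.

The function $G-G_0$ is at least $-\varepsilon$ and vanishes at infinity. Lemma 2, applied to $\sqrt{(G-G_0)_+}$, gives a function $f$ of the form (8) with
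$$|G_0+f^2-G|\le2\varepsilon\quad\text{on }[0,\infty)^2. \tag{9}$$

Take $\zeta\le\zeta_0$ from Lemma 1(a), for the bound $2L$ and the accuracy $\varepsilon$. Let $\eta\in(0,1/2)$ be sufficiently small in terms of $\zeta$, $\varepsilon$ and the coefficients of $f$. Choose $\bar v\ge1$ with $(1+L)^2e^{-\eta\bar v}\le\varepsilon$. The mixture consists of the bulk and three modules.

- **Module I** has the triples of $f$, and $v_*=\sqrt\theta$.
- **Module II** has the single triple $\big(\tfrac12,\,1,\,(1+L)e^{\bar v(1-\eta)/2}\big)$, and $v_*=\bar v$.
- **Module III** has the single triple $(\tfrac12,\,1,\,1+L)$, and $v_*=\sqrt\theta$. It also has an extra *switch* group, with mass $\theta^2$, $u=0$, $v=1/\theta$, and mean $e^{(2+\eta)/(4\theta)}$ along the coordinate of this module.

We then choose $\theta$ sufficiently small, and finally $\gamma$ sufficiently small. Below, $o(1)$ refers to $\theta\to0$ and is uniform over the indicated values of $(t,\kappa,\tau)$. Note that $\pi_0=1-O(\theta^{1/4})$.

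**Step 2: the bulk and the sources.** Put $a_0=1/2$. For the bulk and each source, define
$$\phi_k=\frac{e^{r_k}\Lambda_k}{\tau^2\theta}\ge1.$$
These groups satisfy $\pi_k\|\mu_k\|^2/\Lambda_k=s_k/\phi_k$. If such a group is alone on its coordinate, its fitted value in (7) is therefore $s_k/(s_k+\phi_k)$. In particular, the bulk contributes exactly
$$\pi_0\Big(\frac{\phi_0}{s_0+\phi_0}\Big)^2\ \text{ to }\mathcal B,\qquad \frac{\pi_0}{\Lambda_0}\,\frac{\phi_0}{s_0+\phi_0}\ \text{ to }\mathcal H. \tag{10}$$

For $|\tau^2-1|\le\eta$, Taylor expansion gives $A_k=(1+o(1))a_k\theta\tau^4$ and $B_k=(1+o(1))\theta\tau^2$. Hence, for all $t$ and $\kappa$,
$$\phi_k=(1+O(\eta)+o(1))(1+a_kt+\rho),\qquad (g_1,g_2)=\Big(\frac t{2\phi},\frac1\phi\Big)+O(\eta)+o(1). \tag{11}$$
The constants in $O(\eta)$ are absolute, and these terms are absent when $\tau=1$.

Now let $\tau$ be arbitrary. Since $\sinh r_0-\tau^2u_0\ge r_0^3/6\ge\tau^6\theta^{3/2}/6$, we have
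$$\phi_0\le L\quad\Longrightarrow\quad\tau^4\le6L\theta^{-1/2}. \tag{12}$$
In that case $r_k=O(\theta^{1/4})$ for the bulk, the sources, and the readers of Modules I and III.

**Step 3: the readers.** Suppose $\phi_0\le L$. Consider a module without a switch, and denote its reader by $*$. Let $\omega^0$ minimize the module's part of (7) with the reader omitted. By Step 2 and the table,
$$\theta\mu_*^{\mathsf T}\omega^0=\sum_je^{(r_j-r_*)/2}\frac{b_j}{s_j+\phi_j}.$$
The objective without the reader is a constant plus $(\omega-\omega^0)^{\mathsf T}T(\omega-\omega^0)$, where $T\succeq I$. By the Sherman–Morrison formula, including the reader divides its residual $1-\mu_*^{\mathsf T}\omega^0$ by $1+\chi$, where
$$0\le\chi=\frac{\theta^2\mu_*^{\mathsf T}T^{-1}\mu_*}{\Lambda_*}\le\frac{\theta^2\|m_*\|^2}{v_*}=O(\theta^{1/4}).$$
Here we used (6). The reader has mass $\theta^2$, so its contribution to $\mathcal B$ is
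$$e^{-\tau^2v_*}\Big(\sum_j\frac{b_j}{s_j+\phi_j}\Big)^2+o(1). \tag{13}$$

**Step 4: the switch.** Suppose $\phi_0\le L$ and $\tau\ge1$. Module III is one-dimensional, with minimizer
$$\omega=\frac{\sum_k\pi_k\mu_k/\Lambda_k}{1+\sum_k\pi_k\mu_k^2/\Lambda_k}\ge0,$$
where the sums run over its three groups. For its source and reader, $\mu_k$ and $1/\Lambda_k$ are bounded by a fixed power of $1/\theta$, by (6) and (12). The switch has
$$\Lambda_{\rm sw}\ge\tfrac14,\qquad \mu_{\rm sw}=\tau e^{(2+\eta-2\tau^2)/(4\theta)}.$$

If $\tau^2\ge1+\eta$, then $\mu_{\rm sw}$ is exponentially small in $1/\theta$. Removing the switch changes $\omega$ by an exponentially small amount, so (13) remains valid for Module III.

If $\tau=1$, then $t=O(1)$ and $\kappa=O(\theta)$ by (11), so $\Lambda_{\rm sw}=O(1)$. Now $\mu_{\rm sw}=e^{\eta/(4\theta)}$ is exponentially large, and $\omega=(1+o(1))/\mu_{\rm sw}$. All three residuals are then at most $1$ in absolute value. Module III contributes at most its total mass, which is $o(1)$, to $\mathcal B$.

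**Step 5: the lower bound.** Fix $c,\ell,\tau$, let $(\alpha,t,\kappa)$ solve (4), and work on the event of Proposition 1. We claim that
$$\mathcal B\ge\min\{F(c,\ell),1\}-5\varepsilon. \tag{14}$$
The sources of Modules II and III have $\phi_j=\phi_0$. There are four cases.

1. If $\phi_0>L$, the bulk contributes at least $\pi_0(1-\varepsilon)$, by (10).
2. If $\phi_0\le L$ and $\tau^2\le1-\eta$, the reader of Module II contributes
$$e^{\bar v(1-\eta-\tau^2)}\frac{(1+L)^2}{(1+\phi_0)^2}+o(1)\ge1-o(1).$$
3. If $\phi_0\le L$ and $\tau^2\ge1+\eta$, the reader of Module III contributes $(1+L)^2/(1+\phi_0)^2+o(1)\ge1-o(1)$.
4. Suppose $\phi_0\le L$ and $|\tau^2-1|\le\eta$. By (4), (11) and Proposition 1(a), the point $(c,\ell,t,\rho)$ is $\zeta$-consistent in the sense of Appendix E. Also $\phi\le2L$, so $|G(t,\rho)-F(c,\ell)|\le\varepsilon$. By (10), (11) and (13), the bulk and the reader of Module I together contribute $G_0+f^2+O(\eta)+o(1)$. By (9) and the choice of $\eta$, this is within $5\varepsilon$ of $F(c,\ell)$.

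This proves (14). Since $V\ge0$, Proposition 1(b) and Fact 1 give part (ii). The constants in Proposition 1 do not depend on $(c,\ell,\tau)$, so one value of $\gamma$ serves for all of them.

**Step 6: the two-sided bound.** Let $\tau=1$ and $(c,\ell)\in\mathcal K$. The proof of $\zeta$-consistency in Case 4 did not use $\phi_0\le L$, so Lemma 1(b) applies. It gives $\phi\le1/\zeta_0$, hence $\phi_0\le L$, and we are in Case 4.

We bound the remaining contributions. Here $\Lambda_k\asymp\theta$ for the bulk and the sources, and $\theta\lesssim\Lambda_k\lesssim1$ for the other groups. Evaluating at $\omega=0$ shows that the three modules together contribute $O(\theta^{-3/4})$ to $\mathcal H$. Their sources therefore contribute $O(\theta\cdot\theta^{-3/4})=o(1)$ to $\mathcal B$. The reader of Module II contributes at most $\varepsilon+o(1)$ by (13), and Module III contributes $o(1)$ by Step 4. Thus
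$$|\mathcal B-F(c,\ell)|\le7\varepsilon.$$

It remains to bound $V$. The same estimates give $\bar\Lambda=(1+o(1))\Lambda_0$. With (10), this yields
$$\bar\Lambda\mathcal H\le\frac{\phi_0}{s_0}+o(1)\le\frac2{\zeta_0s_0}.$$
Proposition 1(a), (11) and Lemma 1(b) give $\|\Gamma\|\le\operatorname{tr}\Gamma\le c_n-\zeta_0/2$. Since $h_1+h_2\le\frac1ny^{\mathsf T}Ry$, Proposition 1(c) now gives
$$0\le V\le\frac2{\zeta_0}\cdot2\bar\Lambda\cdot2\mathcal H\le\frac{16}{\zeta_0^2s_0}\le\varepsilon.$$
By Proposition 1(b), $|\bar E_{\rm test}-F(c,\ell)|\le9\varepsilon$ w.h.p. Fact 1 gives part (i). ∎

## B Proof of Theorem 2

Implied constants depend only on $\nu$. Put $\alpha_1=t\alpha$, $\alpha_2=\alpha$ and $\sigma=\alpha_1+\alpha_2$. Adding the two equations for $c_n=1/2$ in (4) gives
$$\sigma=1-d_1-d_2=\tfrac\lambda n\operatorname{tr}\bar Q.$$
We have $\|\bar Q\|\le1/(\nu\sigma)$. The kernel matrices have diagonal entries at most $1$, so Jensen's inequality gives $\frac1n\operatorname{tr}\bar Q\ge1/(\sigma+\lambda)$. Therefore $\nu\sigma^2\le\lambda\le\sigma(\sigma+\lambda)$, and $\sigma\asymp\sqrt\lambda$.

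Next, $\delta_{\cos},\delta_{\sin}\le\|\bar Q\|\lesssim\lambda^{-1/2}$, so both $\alpha_j\asymp\sqrt\lambda$. It follows that
$$t\asymp1,\qquad \kappa\asymp\sqrt\lambda,\qquad \|R\|\lesssim1,\qquad \tfrac1n\operatorname{tr}R\asymp1.$$
Hence $1\ge\Gamma_{12}\ge t\nu^2\frac1n\operatorname{tr}R^2\gtrsim1$. The row sums of $\frac12I_2-\Gamma$ are $x_j=\alpha_j+\frac\kappa n\operatorname{tr}RK_jR\asymp\sqrt\lambda$. So
$$\det(\tfrac12I_2-\Gamma)=x_1x_2+\Gamma_{12}(x_1+x_2)\asymp\sqrt\lambda,$$
and all four entries of the inverse are of order $\lambda^{-1/2}$.

It remains to show that $\psi_1+\psi_2\asymp1$ and $h_1+h_2\asymp1$. By completing the square, $S$ minimizes
$$Z\longmapsto\operatorname{tr}\big([-Z,I](\mathbb K_1+\mathbb K_2)[-Z,I]^{\mathsf T}\big)+\kappa\operatorname{tr}ZZ^{\mathsf T}. \tag{15}$$
Comparing with $Z=0$ gives $\psi_1+\psi_2\le1+t$, while $\mathbb K_{\sin}\succeq\nu I$ gives $\psi_2\ge\nu$. Also $h_1+h_2\le\|R\|$. Since $R^{-1}\preceq C(K_{\cos}+K_{\sin})$,
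$$h_2\ge\tfrac\nu n\|Ry\|^2\ge\nu\big(\tfrac1ny^{\mathsf T}Ry\big)^2\gtrsim1.$$
This proves $V\asymp\lambda^{-1/2}$.

For the mixtures of Theorem 1, the lower bounds on the kernels hold w.h.p. by (16) below. The condition on $y$ is Proposition 1(c) at $t=1$, $\kappa=0$. The first term of (5) is bounded by Proposition 1(b). ∎

## C Proof of Proposition 1

Constants $C$ depend only on the groups, and $\gamma_0$ is sufficiently small. The ratios $A_k/A_0$ and $B_k/B_0$ are positive continuous functions of $\tau$, with finite positive limits at $0$ and $\infty$. Therefore $C^{-1}\le\Lambda_k/\Lambda_0\le C$ for all $(t,\kappa,\tau)$.

We use two known results.

- The singular values of an $a\times b$ standard Gaussian matrix, $a\ge b$, lie within $\sqrt b+s$ of $\sqrt a$ with probability at least $1-2e^{-s^2/2}$ [18, Theorem II.13].
- Let $z_1,\dots,z_{2n}$ be i.i.d. $\mathcal N(0,\Sigma/d)$ in dimension $d\asymp n$, with $\|\Sigma\|$ bounded and $\operatorname{tr}\Sigma/d$ convergent. Then the matrix with entries $(z_i^{\mathsf T}z_j)^21_{i\ne j}$ differs from $d^{-2}\operatorname{tr}(\Sigma^2)\mathbf 1\mathbf 1^{\mathsf T}$ by a matrix whose norm tends to zero in probability. This is [14, Theorem 2.1] for the function $x^2$.

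**Step 1: linearization.** Fix $\gamma$ and $\tau$. In this step $o(1)$ denotes a matrix whose norm tends to zero in probability as $n\to\infty$. A group parameter indexed by a point refers to the group of that point.

Let $\Xi_{ij}=\tau^2x_i^{\mathsf T}x_j$ on all $2n$ points. W.h.p., $\Xi_{ij}=r_i1_{i=j}+O(\sqrt{\log n/n})$ uniformly in $i,j$. Off-diagonal Taylor terms of degree at least three are thus $o(1/n)$ entrywise, and form an $o(1)$ matrix. The same is true of the terms of $\Xi_{ij}^2$, $i\ne j$, that involve the means.

Apply the second result above to $z_i$, to $z_i'$ and to $(z_i,z_i')$. By subtraction, the matrix with entries $(z_i^{\mathsf T}z_j)(z_i'^{\mathsf T}z_j')1_{i\ne j}$ is $o(1)$. With functions applied entrywise, and $u=(u_i)$, $v=(v_i)$, we obtain
$$\cosh\Xi=\mathbf 1\mathbf 1^{\mathsf T}+\frac{\tau^4}2\Big(\frac{uu^{\mathsf T}}{p_1}+\frac{vv^{\mathsf T}}{p_2}\Big)+\operatorname{diag}(\cosh r_i-1)+o(1),$$
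$$\sinh\Xi=\Xi+\operatorname{diag}(\sinh r_i-r_i)+o(1).$$
Moreover, the Gram matrix of the $z_i'$ is within $5\sqrt\gamma$ of the identity w.h.p.

Multiply on both sides by $D=\operatorname{diag}(e^{-\Xi_{ii}/2})$, and use (6). W.h.p.,
$$\begin{aligned}\mathbb K_{\cos}&=\operatorname{diag}(A_i)+\mathbb P_{\cos}+O(\sqrt\gamma A_0),\\ \mathbb K_{\sin}&=\operatorname{diag}(B_i)+\mathbb P_{\sin}+\big(\tfrac1ny_iy_j\mu_i^{\mathsf T}\mu_j\big)_{ij}+O(\sqrt\gamma B_0).\end{aligned} \tag{16}$$
The errors are in operator norm, with constants depending only on the groups. Here
$$\mathbb P_{\cos}=D\Big(\mathbf 1\mathbf 1^{\mathsf T}+\frac{\tau^4uu^{\mathsf T}}{2p_1}+\frac{\tau^4vv^{\mathsf T}}{2p_2}\Big)D,\qquad \mathbb P_{\sin}=\tau^2D\big(\sqrt{u_iu_j}\,z_i^{\mathsf T}z_j\big)_{ij}D.$$

**Step 2: the low-rank part.** Let $\mathcal L\subset\mathbb R^{2n}$ consist of the vectors whose $i$th entry is $D_{ii}$ times an affine function of $z_i$, with one affine function for each group. Then $\dim\mathcal L\le q(p_1+1)$. Both $\mathbb P_{\cos}$ and $\mathbb P_{\sin}$ are positive semidefinite with range in $\mathcal L$.

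Within each group, and for the training and test sets separately, consider the matrix with rows $(1,\sqrt{p_1}z_i^{\mathsf T})$. Its Gram matrix is $n_k(I+O(\sqrt\gamma))$ w.h.p. Consequently every $(l,\hat l)\in\mathcal L$ satisfies $\|\hat l\|\le2\|l\|$.

Let $\Pi$ be the orthogonal projector of $\mathbb R^n$ onto the space of training halves $l$. Let $H$ send $l$ to $\hat l$ and vanish on $\ker\Pi$. Then $\|H\|\le2$ and $\operatorname{rank}H\le C\gamma n$. If $P$ is the train–train block of $t\mathbb P_{\cos}+\mathbb P_{\sin}$, then $P=P\Pi$, and the test–train block is $HP$.

Let $U\in\mathbb R^{n\times q}$ have $k$th column equal to $y_i/\sqrt{n_k}$ on group $k$ and zero elsewhere. Define $\hat U$ likewise for the test set. Both have orthonormal columns. The projector $\Pi$ is independent of the signs. Given $\Pi$, the squared norm of each column of $\Pi U$ has mean at most $C\gamma$ and variance $O(1/n)$. Hence $\|\Pi U\|\le C\sqrt\gamma$ w.h.p.

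None of these events involves $t$ or $\kappa$, and the rest of the proof is deterministic.

**Step 3: the predictor.** Divide the kernels and $\kappa$ by $\Lambda_0$, and each $\mu_k$ by $\sqrt{\Lambda_0}$. This leaves (a)–(c) unchanged. By (6), we may thus assume
$$\Lambda_0=1,\qquad C^{-1}\le\Lambda_k\le C,\qquad \|\mu_k\|\le C.$$
Write $\approx$ for equality up to $C\sqrt\gamma$ in norm. Define
$$M=\big(\sqrt{\pi_k\pi_l}\,\mu_k^{\mathsf T}\mu_l\big)_{kl},\qquad \Lambda=\operatorname{diag}(\Lambda_k),\qquad \varpi=(\sqrt{\pi_k})_k,\qquad \xi=(\Lambda+M)^{-1}\varpi.$$
The minimizer of (7) is $\omega^\star=\sum_k\sqrt{\pi_k}\,\xi_k\mu_k$. It follows that
$$\mathcal B=\|\Lambda\xi\|^2\le C,\qquad \mathcal H=\varpi^{\mathsf T}\xi\ge C^{-1}.$$

By (16), $R^{-1}=T+P$ with $T\approx\operatorname{diag}(\Lambda_i)+UMU^{\mathsf T}$. Thus $\|T\|\le C$ and $\|R\|\le C$, and $RP=I-RT$ also has norm at most $C$. Since $TU\xi\approx U\varpi\approx y/\sqrt n$, we have
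$$U\xi=RTU\xi+RP\,\Pi U\xi\approx w,\qquad\text{where } w:=Ry/\sqrt n.$$
It follows that $Pw=y/\sqrt n-Tw\approx0$. The test–train block of (16) now gives
$$Sy/\sqrt n\approx HPw+\hat UMU^{\mathsf T}w\approx\hat UM\xi.$$
Therefore $(\hat y-Sy)/\sqrt n\approx\hat U(\varpi-M\xi)=\hat U\Lambda\xi$, which proves (b). Also $\frac1ny^{\mathsf T}Ry\approx\varpi^{\mathsf T}\xi=\mathcal H$, which proves the second assertion of (c).

**Step 4: the traces.** Evaluate (15) at $Z=H$. The matrix $[-H,I]$ annihilates $\mathcal L$, so $\mathbb P_{\cos}$ and $\mathbb P_{\sin}$ drop out. After division by $n$, the diagonal terms of (16) and the penalty contribute at most $\bar\Lambda+C\gamma$. The mean term contributes $O(1/n)$, and the errors contribute at most $C\sqrt\gamma$. Hence $\psi_1+\psi_2\le2\bar\Lambda$, which completes (c).

For (a), the eigenvalues of $R^{1/2}K_jR^{1/2}$ lie in $[0,1]$, and their first two empirical moments are $d_j$ and $\Gamma_{jj}$. Consider the vectors $x$ supported on group $0$ with $\Pi x=0$ and $U^{\mathsf T}x=0$. They form a space of dimension at least $(\pi_0-C\gamma)n$. On this space, (16) gives
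$$\frac{x^{\mathsf T}K_jx}{x^{\mathsf T}R^{-1}x}\approx g_j.$$
By the Courant–Fischer principle, at most $2(1-\pi_0+C\gamma)n$ eigenvalues are farther than $C\sqrt\gamma$ from $g_j$. This proves (a). ∎

## D Proof of Theorem 3

Take $n$ orthogonal points and $\tau=1$. Let $2\lfloor\theta n/2\rfloor$ of them have norm $1$ and labels $\pm1$, with equally many of each sign. Let the others have squared norm $\theta$ and label $0$. Fix $c\in(0,1)$ and $\ell>0$, and put $\lambda=\theta\ell$. Limits below are taken as $n\to\infty$ and then $\theta\to0$.

The vector $y$ is an eigenvector of $K_{\cos}$ and of $K_{\sin}$, with eigenvalues $A=e^{-1}(\cosh1-1)$ and $B=e^{-1}\sinh1$. The vectors that are supported on the short points and sum to zero form a common eigenspace of dimension $(1-\theta)n+O(1)$. The eigenvalues there are $O(\theta^2)$ and $\theta(1+o(1))$.

The three matrices $R^{1/2}K_1R^{1/2}$, $R^{1/2}K_2R^{1/2}$ and $\kappa R$ are contractions. Since $\alpha,t\alpha\le c_n$, they act on this eigenspace as the scalars $0$, $g$ and $1-g$, up to $o(1)$, where $g=\alpha/(\alpha+\ell)$.

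By (4), $t\alpha\to c$, and $\alpha$ tends to the unique positive solution of $\alpha+g=c$. We keep the names $\alpha,g$ for the limits. When $\hat X=X$ we have $S=I-\kappa R$ and $\psi_j=\frac{\kappa^2}n\operatorname{tr}RK_jR$. Therefore
$$\Gamma\to\operatorname{diag}(0,g^2),\qquad \frac\psi\kappa\to\big(0,\ g(1-g)\big),\qquad \frac\kappa\theta\to\frac\ell\alpha,\qquad \frac{h_2}\theta\to\frac{\alpha^2B}{(cA+\alpha B)^2}.$$
Also $h_1=O(\theta)$, and the first term of (5) is $\frac{\kappa^2}n\|Ry\|^2=O(\theta^3)$. Hence
$$\frac{\bar E_{\rm train}}{\theta^2\ell^2}\longrightarrow\frac\alpha\ell\cdot\frac{g(1-g)}{c-g^2}\cdot\frac B{(cA+\alpha B)^2}.$$

As $\ell\to0$ we have $\alpha\to0$, $g\to c$ and $\alpha/\ell\to c/(1-c)$. The right-hand side thus tends to $B/(A^2c(1-c))$. Choose $c\in(1/2,1)$ with $1/(4c(1-c))>2M$, then $\ell$ small, and then $\theta$ small. This proves the claim for $\bar E_{\rm train}$. Both values stay bounded away from zero as $n\to\infty$, so Fact 1 gives the claim for $E_{\rm train}$. ∎

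## E Two Useful Lemmas

Let $(c,\ell)\in\mathcal D$ and $t,\rho\ge0$, and write $\phi=1+t/2+\rho$. Call $(c,\ell,t,\rho)$ *$\zeta$-consistent* if there is an $\alpha\ge0$ with
$$\ell=\alpha\rho,\qquad \Big|c-\alpha t-\frac t{2\phi}\Big|\le\zeta,\qquad \Big|c-\alpha-\frac1\phi\Big|\le\zeta.$$
For $\zeta=0$ this is (1), which implies $1<t\le2$ and $(c,\ell)=\Psi(t,\rho)$.

**Lemma 1 (Change of variables).** *Let $F$ and $\mathcal K$ be as in Theorem 1.*

*(a) There is a continuous $G:[0,\infty)^2\to[0,\infty)$, equal to $1$ outside a compact set, with the following property. For all $L,\varepsilon>0$ there is a $\zeta>0$ such that $|G(t,\rho)-F(c,\ell)|\le\varepsilon$ at every $\zeta$-consistent point with $\phi\le L$.*

*(b) There is a $\zeta_0>0$ such that every $\zeta_0$-consistent point with $(c,\ell)\in\mathcal K$ satisfies*
$$\phi\le\frac1{\zeta_0},\qquad \Big(\frac t{2\phi}\Big)^2+\frac1{\phi^2}\le c-\zeta_0.$$

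*Proof.* (a) If $(c,\ell)=\Psi(t,\rho)$, then (2) gives $\rho(t-1)\le1/c$ and $\rho(2-t)\le2\ell/c$. Hence
$$\rho\le\frac{1+2\ell}c,\qquad t-1\ge\frac1{2c(2+\rho)}.$$
So $F\circ\Psi$ equals $1$ outside a compact subset of $(1,2]\times[0,\infty)$. Define $G=F\circ\Psi$ on this strip, $G=1$ for $t\le1$, and $G=1+(G(2,\rho)-1)(3-t)_+$ for $t\ge2$.

Suppose the assertion fails along a sequence with $\zeta\to0$. Since $\phi\le L$, we may assume that $(t,\rho)$ converges and that $\alpha$ converges in $[0,\infty]$. If $\alpha\to\infty$, then $c\to\infty$ and $t\to1$, so both $F$ and $G$ tend to $1$. Otherwise the sequence converges to a $0$-consistent point, where $F=G$. Both cases are contradictions.

(b) Suppose the assertion fails along a sequence with $\zeta_0\to0$. We may assume that $(c,\ell)$ converges in $\mathcal K$. If $\phi\to\infty$ along a subsequence, then $\alpha\to c>0$. But then $\alpha t\le c+\zeta_0$ and $\alpha\rho=\ell$ keep $t$ and $\rho$ bounded, which is a contradiction.

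So a subsequence converges to a $0$-consistent point at which $g_1=t/(2\phi)$ and $g_2=1/\phi$ satisfy $g_1^2+g_2^2\ge c$. At this point $0<g_j\le c$ and $g_1+g_2=1-\rho/\phi$. Therefore
$$c\le g_1^2+g_2^2\le c(g_1+g_2)\le c.$$
Equality forces $g_1=g_2=c=1/2$ and $\rho=0$. Then $(c,\ell)=(1/2,0)$, which is not in $\mathcal K$. ∎

**Lemma 2 (Density).** *The functions $(s+1+at+\rho)^{-1}$, with $s,a>0$, span a uniformly dense subspace of the continuous functions of $(t,\rho)\in[0,\infty)^2$ that vanish at infinity.*

*Proof.* By the Hahn–Banach and Riesz theorems, it suffices to show that a finite signed measure $\nu$ annihilating these functions is zero. Let $\hat\nu(x',x)=\int e^{-x't-x\rho}\,d\nu(t,\rho)$. For all $s,a>0$,
$$0=\int\frac{d\nu(t,\rho)}{s+1+at+\rho}=\int_0^\infty e^{-(s+1)x}\,\hat\nu(ax,x)\,dx.$$
Uniqueness of the one-dimensional Laplace transform gives $\hat\nu(ax,x)=0$ for all $a,x>0$. So $\hat\nu$ vanishes on $(0,\infty)^2$, and uniqueness of the two-dimensional Laplace transform gives $\nu=0$. ∎
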